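# An Approximation Scheme for Nonconvex $L_{1-\beta 2}$ Minimization and, under Gap-ETH, the Exact Approximability of Regular Sparsity Penalties

Claude

*Autonomous unpublished manuscript*

This letter determines how closely the global minimum of a nonconvex sparse recovery model can be approached in polynomial time when nothing is assumed about the sensing matrix. For least squares with the $L_{1-\beta 2}$ penalty, $\beta\in(0,1]$, the best solution from a data-independent bank of weighted Lasso problems is within a factor $1+\epsilon$ of the global minimum. The running time is polynomial, with an exponent of order $\beta^2/\epsilon^2$ for small $\epsilon$. This order is optimal under the gap exponential time hypothesis (Gap-ETH). Next, we consider every penalty that never charges more for a more compressible vector and meets mild growth and computability conditions. We attach to it an explicit number $\gamma$ and reach every approximation ratio above $\gamma$ in polynomial time. Under Gap-ETH, no ratio below $\gamma$ can be reached if the penalty is regular (Lipschitz, and comparable to the $L_1$-norm on widely spread vectors) or if linear inequality constraints are allowed. In addition, $\gamma=1$ for all such penalties that are Lipschitz and homogeneous of degree one, whereas $\gamma=\infty$ for SCAD, MCP, and the capped $L_1$-norm.

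## 1 Introduction

Compressed sensing seeks a sparse vector $x\in R^n$ from observations $b=Ax+e$, where $A\in R^{m\times n}$ and $e$ is noise (Candès, Romberg, & Tao, 2006). Many recovery models have the form

$$\min_{x\in\mathcal X}\ F(x)=\frac12\|Ax-b\|_2^2+\lambda P(x), \tag{1.1}$$

where $\lambda>0$ and $P$ promotes sparsity. The main case is the unconstrained one, $\mathcal X=R^n$. We also allow $\mathcal X$ to be a nonempty polyhedron given by linear inequalities.

The choice $P=\|\cdot\|_1$ gives the convex Lasso problem. Nonconvex alternatives include separable penalties, such as SCAD (Fan & Li, 2001) and MCP (Zhang, 2010), and hybrid norms (Yin, Lou, He, & Xin, 2015; Wang & Zhang, 2017; Lou & Yan, 2018). The best-known hybrid norm is

$$P(x)=\|x\|_1-\beta\|x\|_2,\qquad \beta\in(0,1]. \tag{1.2}$$

Neurodynamic flows solve such problems with many elements working in parallel. Rozell, Johnson, Baraniuk, and Olshausen (2008) introduced the locally competitive algorithm. Garg and Baranwal (2020) and Wu et al. (2026) proposed fixed-time flows for the Lasso. Zhao, Liao, and He (2022) proposed a fixed-time stable neurodynamic flow (FTSNF) for penalty 1.2, with the aim of solving the nonconvex model from any initial state within a known time. Their flow targets a KKT point, however, and the objective value at such a point can exceed the minimum by an unbounded factor (see section 5). Recovery guarantees for this model, including those of Yin et al. (2015) and Hu, Wang, and Yang (2026), impose restricted isometry or restricted eigenvalue conditions on $A$.

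For arbitrary matrices, the known results are negative. Minimizing the $L_0$-norm is NP-hard (Natarajan, 1995) and hard to approximate (Amaldi & Kann, 1998). Ge, Jiang, and Ye (2011) proved NP-hardness for $L_p$ with $p<1$. Chen, Ye, and Wang (2019) proved hardness of additive approximation for a broad class of separable concave penalties. Closest to our subject, Ouyang and Yates (2024) proved that exact minimization with penalty 1.2 and $\beta=1$ is NP-hard. These results leave open whether the hybrid model can be solved to near-global optimality, and which feature of a penalty decides this.

The contributions of this letter are as follows:

- We define the flattening ratios $\gamma_0\geqslant\gamma_1\geqslant\cdots$ of a sparsity penalty and their limit $\gamma$. For an input of length $N$, a bank of convex programs reaches the ratio $(1+\epsilon)\gamma_k$ in time $(N/\epsilon)^{O(k+1)}$ (theorem 1).
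- Under Gap-ETH, no polynomial-time algorithm beats $\gamma$ for a regular penalty, even without constraints. With linear inequality constraints, beating $\gamma_k$ takes time $N^{\Omega(k)}$ for every sparsity penalty and every large $k$ (theorem 2).
- Every Lipschitz sparsity penalty that is homogeneous of degree one has $\gamma=1$ (theorem 3).
- For penalty 1.2, we compute $\gamma_k$ exactly and find, under Gap-ETH, the optimal order of the time exponent (corollary 1). We also determine the order of the smallest data-independent bank of convex penalties, with no complexity hypothesis (corollary 2).

To our knowledge, neither an approximation scheme for penalty 1.2 nor such a classification was previously known. All guarantees concern the objective value, since recovering the signal itself necessarily requires conditions on $A$.

Section 2 introduces the penalties. Section 3 contains the three theorems, and section 4 gives their corollaries. Section 5 presents numerical illustrations, and section 6 concludes.

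**Notations:** Vectors are finitely supported sequences, so appending zeros changes nothing. Concatenation is written $x\oplus z$, the vector $\mathbf 1_\ell$ consists of $\ell$ ones, and $t_+=\max\{t,0\}$. The best $i$-term approximation error is $\sigma_i(x)=\min_{|T|\leqslant i}\|x_{T^c}\|_1$, so $\sigma_0(x)=\|x\|_1$.

## 2 Sparsity Penalties

Approximation ratios and Gap-ETH are defined in the appendix. All input data and penalty parameters are rational.

**Definition 1.** *A function $P\geqslant0$ is a sparsity penalty if:*

- *(P1) $P(x)\leqslant P(y)$ whenever $\sigma_i(x)\leqslant\sigma_i(y)$ for all $i\geqslant0$.*
- *(P2) There is $d\geqslant1$ such that $P(tx)\leqslant t^dP(x)$ for all $x$ and all $t\geqslant1$.*
- *(P3) For rational $x$, the value $P(x)$ can be computed within a factor $1+\eta$ in time polynomial in $1/\eta$ and the bit length of $x$.*

Condition P1 combines monotonicity with Schur concavity, a standard requirement on measures of sparsity (Hurley & Rickard, 2009). The next lemma shows that P1 and P2 hold for all the penalties named in section 1.

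**Lemma 1.** *If $P\geqslant 0$ is a symmetric concave function of $(|x_1|,\ldots,|x_n|)$ for every $n$, then P1 and P2 hold with $d=1$.*

**Proof.** A nonnegative concave function on the nonnegative orthant is nondecreasing and satisfies $P(tx)\leqslant tP(x)$ for $t\geqslant1$. Suppose $\sigma_i(x)\leqslant\sigma_i(y)$ for all $i$. Raise the largest entry of $|x|$ until the resulting vector $x'$ has $\|x'\|_1=\|y\|_1$. Then $x'$ majorizes $|y|$, so $|y|$ is a convex combination of permutations of $x'$ (Marshall, Olkin, & Arnold, 2011). Hence $P(y)\geqslant P(x')\geqslant P(x)$. □

**Definition 2.** *The flattening $x^{[k,M]}$ keeps the $k$ entries of $x$ of largest magnitude and replaces the others by $M$ entries equal to $\sigma_k(x)/M$. Put*

$$P_k(x)=\sup_{M\geqslant1}P\big(x^{[k,M]}\big),\qquad \gamma_k=\inf\{\rho\geqslant1: P_k\leqslant\rho P\},\qquad \gamma=\inf_k\gamma_k, \tag{2.1}$$

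*with $\inf\emptyset=\infty$. The penalty is Lipschitz if $|P(x)-P(y)|\leqslant K\|x-y\|_1$, with $K$ independent of the dimension. It is regular if it is Lipschitz and $P_0(x)\geqslant a\|x\|_1$ for some $a>0$ and all $x$.*

Thus $\gamma_k$ measures how strongly $P$ rewards sparsity beyond the $k$ largest entries.

**Lemma 2.** *Let $P$ be a sparsity penalty.*

1. *Let $S$ index the $k$ largest magnitudes of $x$. If $|y_j|\leqslant|x_j|$ on $S$ and $\|y_{S^c}\|_1\leqslant\sigma_k(x)$, then $P(y)\leqslant P_k(x)$. In particular, $P\leqslant P_{k+1}\leqslant P_k$.*
2. *We have $\sigma_i(x^{[k,M]})\leqslant\sigma_i(x)$ for $i\leqslant k$, and $\sigma_i(x^{[k,M]})\leqslant\big(1-\frac{i-k}{M}\big)_+\sigma_k(x)$ for $i\geqslant k$.*
3. *If $1\leqslant\rho<\gamma_k$, there are $M$ and a rational vector $x$ with $x_1\geqslant\cdots\geqslant x_\ell>0$ and $\ell>k$ such that $P(x^{[k,M]})>\rho P(x)$.*

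**Proof.** Each $\sigma_i$ is a symmetric, concave, nondecreasing function of the magnitudes. It cannot decrease when magnitudes are raised or when some are replaced by their mean. With P1, this gives part 1. For part 2, delete the largest retained entries first and the flat entries afterward.

For part 3, equation 2.1 provides a real vector satisfying the strict inequality, and this vector must have more than $k$ nonzero entries. Round its magnitudes upward by factors close to one. By P1 and P2, the inequality survives. □

**Lemma 3.** *There is an integer $B=N^{O(1)}$ with the following property. For all $x^*\in\mathcal X$ and $\eta\in(0,1]$, some $\bar x\in\mathcal X$ satisfies*

$$|\bar x_j|\leqslant(1+\eta)|x^*_j|\ \text{ for all } j,\qquad \|A\bar x-b\|_2\leqslant(1+\eta)\|Ax^*-b\|_2,$$

*and has all its nonzero magnitudes in $[\eta2^{-B}/(2n+2),\,2^B]$.*

**Proof.** Intersect the polyhedron $\{(x,Ax-b):x\in\mathcal X\}$ with a closed orthant containing $(x^*,Ax^*-b)$. This point is a convex combination of at most $n+1$ vertices plus a recession vector. All these vectors lie in the same orthant, so their magnitudes add coordinatewise.

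Discard the recession vector and the vertices of weight below $\eta/(2n+2)$. Renormalizing the remaining weights costs a factor of at most $(1-\eta/2)^{-1}\leqslant1+\eta$. By Cramer's rule, the nonzero coordinates of every vertex have magnitudes in $[2^{-B},2^B]$. □

## 3 Banks of Convex Programs and Their Optimality

Fix $k$ and a rational $\eta\in(0,1]$. Let $G$ consist of zero and the geometric progression of ratio $1+\eta$ that starts at $\eta2^{-B}/(2n+2)$ and ends at its first term above $n2^B$. For each set $S$ of $\min\{k,n\}$ indices and each choice of $z\in G^S$ and $t\in G$, solve

$$\min_{y\in\mathcal X}\ \|Ay-b\|_2^2\quad\text{subject to}\quad |y_j|\leqslant z_j\ (j\in S),\qquad \|y_{S^c}\|_1\leqslant t. \tag{3.1}$$

These programs are convex and can run in parallel. Evaluate $F$ within a factor $1+\eta$ at one solution of each feasible program, and return the best.

**Theorem 1.** *Let $P$ be a sparsity penalty with $\gamma_k<\infty$, and let $\epsilon\in(0,1]$. For a suitable $\eta$, the bank in equation 3.1 has ratio $(1+\epsilon)\gamma_k$ for problem 1.1 and runs in time $(N/\epsilon)^{O(k+1)}$. Hence every ratio above $\gamma$ is reached in polynomial time.*

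**Proof.** Take any $x^*\in\mathcal X$ and the vector $\bar x$ of lemma 3. Let $S$ index the largest magnitudes of $\bar x$. Obtain $z_j$ and $t$ by rounding $|\bar x_j|$ and $\sigma_k(\bar x)$ up to $G$. Then $\bar x$ is feasible in equation 3.1, so the computed solution $y$ satisfies
$$\|Ay-b\|_2\leqslant(1+\eta)\|Ax^*-b\|_2.$$
By lemma 2, P1, and P2,

$$P(y)\leqslant P_k\big((1+\eta)\bar x\big)\leqslant\gamma_kP\big((1+\eta)\bar x\big)\leqslant\gamma_k(1+\eta)^{2d}P(x^*).$$

The returned point therefore has value at most $\gamma_k(1+\eta)^{2d+1}F(x^*)$. It does not depend on $x^*$, so we may take the infimum over $x^*$. Choose $\eta$ to be a small multiple of $\epsilon/d$.

There are at most $n^k|G|^{k+1}$ programs, and $|G|=(N/\eta)^{O(1)}$. Each can be written as a rational convex quadratic program of polynomial size. Such programs are solvable exactly in polynomial time (Kozlov, Tarasov, & Khachiyan, 1980). □

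The bank treats everything outside $S$ through the $L_1$-norm alone. The next lemma shows that an efficient algorithm cannot, in general, extract more from those entries.

**Lemma 4.** *Assume Gap-ETH. There are constants $c>0$ and $k_0$ with the following property. Let $P$ be a sparsity penalty, $k\geqslant k_0$, and $\rho\geqslant1$. Let $x$ be rational, with $x_1\geqslant\cdots\geqslant x_\ell>0$.*

1. *For an integer $k'$ with $k<k'<\ell$, put*
$$\theta=\frac{k\,\sigma_{k'}(x)}{k'-k},\qquad Y=\sup_{\|z\|_1=\theta}P(x\oplus z).$$
*Suppose that some $w$ satisfies $P(w)>\rho Y$ and $\sigma_i(w)\leqslant\sigma_{\min\{i,k'\}}(x)+\theta$ for all $i$. Then no algorithm with running time $O(N^{ck})$ has ratio $\rho$ for the unconstrained problem 1.1.*
2. *Suppose that some $w$ satisfies $P(w)>\rho P(x)$ and $\sigma_i(w)\leqslant\sigma_{\min\{i,k\}}(x)$ for all $i$. Then the same conclusion holds for problem 1.1 with linear inequality constraints.*

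**Proof.** Let $\delta$ be the constant in Gap-ETH, and let $M$ be the number of nonzero entries of $w$. Consider a 3-CNF formula with $\mu$ clauses and variables numbered from $1$ to at most $3\mu$. Call it *far* if every assignment violates at least $\delta\mu$ clauses. All the objects in the statement stay fixed while $\mu\to\infty$.

**Step 1: Blocks.** Put $r=\lfloor k/\ln(2/\delta)\rfloor$, which is positive for large $k_0$. Assign the words of $\{1,\ldots,r\}^\ell$ cyclically to the clauses. Block $j$ consists of the clauses whose word has $j$th letter $1$. Each block has at most $\mu/r+r^\ell$ clauses. For large $\mu$, the number of clauses outside any $k+1$ given blocks is at most

$$(1-1/r)^{k+1}\mu+r^\ell\leqslant\delta\mu/2+r^\ell<\delta\mu. \tag{3.2}$$

Let $V_j$ be the set of variables in block $j$. A *label* of block $j$ is an assignment to $V_j$ that satisfies the block. Two labels *conflict* if they differ on a shared variable. By equation 3.2, if the formula is far, then any $k+1$ labels from distinct blocks include a conflicting pair.

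**Step 2: A linear system.** Divide the variables into at most $2^\ell$ *regions* according to which sets $V_j$ contain them. Choose a prime $Q\in[\mu^2,2\mu^2]$. For a *seed* $\omega\in\mathbb F_Q$, the fingerprint of an assignment $\xi$ is

$$h_\omega(\xi)=\Big(\sum_{v\in \mathcal R}\xi_v\,\omega^v\Big)_{\text{regions }\mathcal R}\in\mathcal H,$$

where $\mathcal H$ is the set of vectors over $\mathbb F_Q$ indexed by the regions. For $g\in\mathcal H$, let $g|_j$ be its restriction to the regions inside $V_j$. The same formula defines $h_\omega(\alpha)$ on those regions for a label $\alpha$ of block $j$.

Introduce a real unknown $p_j(\alpha)$ for each label, and a real unknown $\nu_\omega(g)$ for each seed and each $g\in\mathcal H$. No sign is prescribed. For all $\omega$, all $j$, and every possible value $u$ of $g|_j$, impose

$$\sum_{g}\nu_\omega(g)=1,\qquad \sum_{\alpha:\,h_\omega(\alpha)=u}p_j(\alpha)=\sum_{g:\,g|_j=u}\nu_\omega(g). \tag{3.3}$$

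These equations imply $\sum_\alpha p_j(\alpha)=1$. Regard them as a system $Cy=f$ in the rescaled vector

$$y=\bigoplus_{j}x_jp_j\ \oplus\ \bigoplus_{\omega}\frac{\theta}{Q}\,\nu_\omega .$$

The system has at most $8^{\mu/r}\mu^{O(1)}$ unknowns and equations.

If $\xi$ satisfies the formula, let $p_j$ and $\nu_\omega$ be unit masses at $\xi|_{V_j}$ and $h_\omega(\xi)$, respectively. This solution is a rearrangement of $x\oplus(\theta/Q)\mathbf 1_Q$, so its penalty is at most $Y$.

**Step 3: Far formulas.** We claim that if the formula is far, then every solution satisfies

$$\sigma_i(y)\geqslant(1-o(1))\big(\sigma_{\min\{i,k'\}}(x)+\theta\big),\qquad 0\leqslant i\leqslant M, \tag{3.4}$$

with $o(1)$ independent of $y$.

Fix a set $T$ of at most $i$ coordinates. Call $\omega$ *good* if $T$ contains no coordinate of $\nu_\omega$, and any two conflicting labels in $T$ have different fingerprints on some shared region. A nonzero polynomial of degree at most $3\mu$ has at most $3\mu$ roots. Hence at most $M+3\mu M^2=o(Q)$ seeds are not good.

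Define

$$\Delta_j=\Big(1-\sum_{\alpha\notin T}|p_j(\alpha)|\Big)_+,\qquad \Delta=\sum_j\Delta_j .$$

We have $\Delta_j\leqslant1$, and $\Delta_j=0$ when $T$ misses block $j$. Thus $\Delta\leqslant i$.

Fix a good seed $\omega$. Let $W_j$ be the set of $g$ such that $g|_j=h_\omega(\alpha)$ for some label $\alpha\in T$ of block $j$. Sum the second equation in 3.3 over all $u$ that are not fingerprints of such labels. The left side then involves only labels outside $T$, and the right side equals $1-\sum_{g\in W_j}\nu_\omega(g)$. Consequently,
$$\Delta_j\leqslant\sum_{g\in W_j}|\nu_\omega(g)|.$$
No $g$ lies in $k+1$ of the sets $W_j$. Otherwise, because $\omega$ is good, we would obtain $k+1$ labels from distinct blocks without a conflict. Therefore

$$\|\nu_\omega\|_1\geqslant\max\{1,\Delta/k\}\qquad\text{for every good }\omega .$$

Adding the contributions of the blocks and of the good seeds gives

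$$\|y_{T^c}\|_1\geqslant\sum_jx_j(1-\Delta_j)+(1-o(1))\,\theta\max\{1,\Delta/k\}.$$

*Case 1: $\Delta\leqslant k'$.* Since $0\leqslant\Delta_j\leqslant1$ and $\Delta\leqslant\min\{i,k'\}$, the first term is at least $\sigma_{\min\{i,k'\}}(x)$.

*Case 2: $\Delta>k'$.* Then $i>k'$ and $\theta\Delta/k\geqslant\theta k'/k=\sigma_{k'}(x)+\theta$.

Equation 3.4 follows in both cases.

**Step 4: Least squares.** If $Cy=f$ is inconsistent, the formula is unsatisfiable. Otherwise, let $n\geqslant Q$ be the number of unknowns and set
$$A=nC^+C,\qquad b=nC^+f,\qquad \lambda=1,$$
where the pseudoinverse $C^+$ is rational and computable in polynomial time. Then $\|Ay-b\|_2$ is $n$ times the Euclidean distance from $y$ to the solution set.

Fix an integer $Y'\geqslant\rho Y$ and a rational $\eta>0$ with $(1-\eta)^dP(w)>\rho Y$. Say that $y$ *passes* if $\frac12\|Ay-b\|_2^2\leqslant Y'$ and

$$\sigma_i(y)<(1-\eta)\big(\sigma_{\min\{i,k'\}}(x)+\theta\big)\quad\text{for some }i\leqslant M. \tag{3.5}$$

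A passing vector lies within $L_1$ distance $\sqrt{2Y'/n}=o(1)$ of a solution, and each $\sigma_i$ is 1-Lipschitz. By equation 3.4, no vector passes when the formula is far and $\mu$ is large.

If the formula is satisfiable, an algorithm with ratio $\rho$ returns $y$ with $F(y)\leqslant\rho Y$. This vector passes. Indeed, if equation 3.5 failed, P1 and P2 would give
$$P(y)\geqslant P((1-\eta)w)\geqslant(1-\eta)^dP(w)>\rho Y.$$

For large $\mu$, the instance length and the construction time are at most $2^{c_1\mu/k}$, where $c_1$ depends only on $\delta$. The test uses only rational arithmetic and sorting. An $O(N^{ck})$ algorithm would therefore separate satisfiable from far formulas in time $O(2^{c_2(c+1/k)\mu})$, where $c_2$ also depends only on $\delta$. For small $c$ and large $k_0$, this contradicts Gap-ETH and proves part 1.

**Step 5: Inequality constraints.** For part 2, keep only $y=\bigoplus_jx_jp_j$, and take $A=0$, $b=0$, and $\lambda=1$. Require $p_j\geqslant0$ and $\sum_\alpha p_j(\alpha)=1$.

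Call a set $\mathcal W$ of at most $M$ pairs $(j,u)$ *admissible* if every $g\in\mathcal H$ satisfies $g|_j=u$ for at most $k$ of these pairs. For each seed and each admissible set, also require

$$\sum_{(j,u)\in\mathcal W}\ \sum_{\alpha:\,h_\omega(\alpha)=u}p_j(\alpha)\leqslant k. \tag{3.6}$$

There are $\mu^{O(1)}$ such inequalities. A satisfying assignment gives a feasible rearrangement of $x$. In particular, an empty polyhedron certifies that the formula is unsatisfiable.

Now let the formula be far, and let $|T|\leqslant i\leqslant M$. As in step 3, the fingerprints of $T$ under a good seed form an admissible set. The total $p$-mass of $T$ is thus at most $\min\{i,k\}$, and its mass in each block is at most one. Every feasible $y$ therefore satisfies $\sigma_i(y)\geqslant\sigma_{\min\{i,k\}}(x)$ for $i\leqslant M$.

In the satisfiable case, an output with $P(y)\leqslant\rho P(x)<P(w)$ must violate one of these bounds, by P1. The running-time argument of step 4 applies again. □

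**Theorem 2.** *Assume Gap-ETH, and let $P$ be a sparsity penalty.*

1. *If $P$ is regular and $1\leqslant\rho<\gamma$, no polynomial-time algorithm has ratio $\rho$ for the unconstrained problem 1.1.*
2. *If $k\geqslant k_0$ and $1\leqslant\rho<\gamma_k$, no algorithm with running time $O(N^{ck})$ has ratio $\rho$ for problem 1.1 with linear inequality constraints.*

**Proof.** For part 2, take $x$ and $w=x^{[k,M]}$ from lemma 2 and apply part 2 of lemma 4.

For part 1, suppose that such an algorithm exists. Choose $k\geqslant k_0$ so that its running time is $O(N^{ck})$. Choose $\rho'\in(\rho,\gamma)$, and then $k'>k$ so large that

$$\frac1{\rho'}+\frac{Kk}{a(k'-k)}<\frac1\rho .$$

Since $\gamma_{k'}>\rho'$, lemma 2 gives a rational $x$ with $P_{k'}(x)>\rho'P(x)$ and more than $k'$ nonzero entries. The value $P_{k'}(x)$ is finite because $P$ is Lipschitz. Deleting the $k'$ retained entries and using regularity gives $P_{k'}(x)\geqslant a\sigma_{k'}(x)$. With $\theta$ and $Y$ as in lemma 4,

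$$Y\leqslant P(x)+K\theta\leqslant\Big(\frac1{\rho'}+\frac{Kk}{a(k'-k)}\Big)P_{k'}(x)<\frac{P_{k'}(x)}{\rho}.$$

Hence some $w=x^{[k',M]}$ satisfies $P(w)>\rho Y$. It also has the required bounds on $\sigma_i(w)$, by lemma 2. This contradicts part 1 of lemma 4. □

**Theorem 3.** *Let $P$ be a Lipschitz sparsity penalty with $P(tx)=tP(x)$ for all $t\geqslant0$. Then $\gamma=1$. Hence, for every fixed $\epsilon>0$, problem 1.1 has a polynomial-time algorithm with ratio $1+\epsilon$.*

**Proof.** We may assume $P\not\equiv0$. By monotonicity and homogeneity, $a=P(\mathbf 1_r)/r>0$ for some $r$. Comparing $x$ with $(\sigma_r(x)/r)\mathbf 1_r$ through P1 gives $P(x)\geqslant a\sigma_r(x)$.

Suppose $\gamma>1+\epsilon$ for some $\epsilon>0$. For each $k\geqslant r$, choose a vector $x^{(k)}$ and a flattening $w^{(k)}=(x^{(k)})^{[k,M_k]}$ with
$$P(w^{(k)})>(1+\epsilon)P(x^{(k)}),\qquad \sigma_r(x^{(k)})=1.$$
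Since $\|w^{(k)}-x^{(k)}\|_1\leqslant2$, we have $a\leqslant P(x^{(k)})\leqslant2K/\epsilon$. Pass to a subsequence along which $P(x^{(k)})\to\pi>0$ and $\sigma_i(x^{(k)})\to s_i\in[0,\infty]$ for every $i$. The limits $s_i$ are nonincreasing, and $s_r=1$.

Fix $\eta\in(0,1/3)$ and choose $J$ with $s_J\leqslant\inf_is_i+\eta$. By lemma 2, all sufficiently large $k$ in the subsequence satisfy

$$\sigma_i(w^{(k)})\leqslant\sigma_{\min\{i,J\}}(x^{(k)})\leqslant s_i+2\eta\qquad\text{for all }i .$$

Fix one such $k$. Remove total magnitude $3\eta$ from $w^{(k)}$, starting with its smallest entries. The resulting vector $w'$ has $\sigma_i(w')=(\sigma_i(w^{(k)})-3\eta)_+$. Only finitely many of these numbers are nonzero, and each nonzero one is strictly below $s_i$.

Thus P1 gives $P(w')\leqslant P(x^{(l)})$ for all large $l$ in the subsequence. It follows that
$$(1+\epsilon)P(x^{(k)})-3K\eta\leqslant P(w')\leqslant\pi .$$
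Letting $k\to\infty$ and then $\eta\to0$ yields $(1+\epsilon)\pi\leqslant\pi$, a contradiction. □

**Remark 1.** Several ingredients come from earlier work.

1. Enumerating the largest entries is a classical device (Sahni, 1975).
2. The blocks in step 1 follow the disperser construction of Chalermsook et al. (2020).
3. The use of short fingerprints to expose disagreement is inspired by Karthik, Laekhanukit, and Manurangsi (2019).
4. Equation 3.3 is a marginal consistency condition in the manner of Sherali and Adams (1990).

The additional difficulty in problem 1.1 is that the unknowns have arbitrary signs and every auxiliary unknown is penalized. Step 3 handles both points. Concentration of the vectors $p_j$ forces most vectors $\nu_\omega$ to have a large $L_1$-norm, and this mass is spread over many coordinates.

## 4 Some Corollaries for Specific Penalties

**Corollary 1.** *Let $P(x)=\|x\|_1-\beta\|x\|_q$, with $\beta\in(0,1]$ and $1<q<\infty$. For $k\geqslant1$,*

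$$\gamma_k=\max_{\ell>k,\ \ell\text{ integer}}\ \frac{\ell-\beta k^{1/q}}{\ell-\beta\ell^{1/q}}. \tag{4.1}$$

*For $q=2$, the following hold:*

1. *We have $\beta/(4\sqrt k)\leqslant\gamma_k-1\leqslant\beta/\sqrt{k+1}$. Hence the ratio $1+\epsilon$ is reached in time $(N/\epsilon)^{O(1+\beta^2/\epsilon^2)}$.*
2. *Under Gap-ETH, for $k\geqslant k_0$, the ratio $1+\beta/(10\sqrt k)$ cannot be reached in time $O(N^{ck})$, even without constraints. Hence the order $\beta^2/\epsilon^2$ of the exponent is optimal as $\epsilon\to0$.*

**Proof.** Let $z$ consist of the $k$ largest magnitudes of $x$. The $L_q$-norm of the flat part of $x^{[k,M]}$ tends to zero, so $P_k(x)=\|x\|_1-\beta\|z\|_q$. The inequality $P_k(x)\leqslant\rho P(x)$ reads

$$\beta\big(\|x\|_q-\|z\|_q\big)-(\rho-1)P(x)\leqslant0. \tag{4.2}$$

It is trivial for $k$-sparse $x$. Otherwise, scale $x$ so that its $k$th largest magnitude is one. Lowering all entries of $z$ to one cannot decrease the left side of equation 4.2. That side is then a convex function of the remaining magnitudes, which lie in $[0,1]$. It therefore suffices to check the vectors $\mathbf 1_\ell$, and equation 4.1 follows.

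For $q=2$, we obtain
$$\gamma_k-1=\beta\max_{\ell>k}\frac{\sqrt\ell-\sqrt k}{\sqrt\ell\,(\sqrt\ell-\beta)}.$$
The choice $\ell=4k$ gives the lower bound, and $\sqrt k\geqslant\beta$ gives the upper bound. Theorem 1 completes part 1.

For part 2, apply lemma 4 with $k'=2k$ and $x=\mathbf 1_{8k}$. Then $\theta=6k$ and $Y=14k-\beta\sqrt{8k}$. The vector $w=\mathbf 1_{2k}\oplus(12k/M)\mathbf 1_M$ satisfies
$$\sigma_i(w)\leqslant14k-\min\{i,2k\}=\sigma_{\min\{i,k'\}}(x)+\theta .$$
As $M\to\infty$,
$$\frac{P(w)}{Y}\to\frac{14k-\beta\sqrt{2k}}{14k-\beta\sqrt{8k}}>1+\frac{\beta\sqrt2}{14\sqrt k}>1+\frac{\beta}{10\sqrt k}.$$
Lemma 4 therefore applies for large $M$. □

For a network implementation, it is desirable to fix the units before the data arrive. Call convex functions $C_1,\ldots,C_H$ on $R^n$ a *$\rho$-bank* if
$$P\leqslant\min_hC_h\leqslant\rho P .$$
Solving problem 1.1 with each $C_h$ in place of $P$, and keeping the best solution, gives the ratio $\rho$ for all $A$, $b$, and $\lambda$.

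**Corollary 2.** *Let $P$ be penalty 1.2, let $k\geqslant1$, and let $\gamma_k<\rho<\gamma_{k-1}$. As $n\to\infty$, the smallest $\rho$-bank has $\Theta(n^k)$ members, and weighted $L_1$ penalties attain this order. No complexity hypothesis is needed.*

**Proof.** *Upper bound.* Choose $\epsilon\in(0,1]$ with $\gamma_k+\epsilon\leqslant\rho$, and put $Q=\lceil4/\epsilon^2\rceil$. Use the functions

$$C_u(x)=\sum_j(1-\beta u_j)|x_j|, \tag{4.3}$$

where $u\geqslant0$ is $k$-sparse, $\|u\|_2\leqslant1$, and all entries of $u$ are multiples of $1/Q$. There are at most $n^k(Q+1)^k$ such functions. Each is convex and at least $P$.

Let $z_1\geqslant\cdots\geqslant z_k$ be the largest magnitudes of $x\neq0$, and put $\sigma=\sigma_1(x)$. Corollary 1 with $\beta=k=1$ gives $\sigma\leqslant2(\|x\|_1-\|x\|_2)\leqslant2P(x)$.

If $\sigma\leqslant\epsilon z_1$, let $u$ be the unit vector at the largest entry. Then $\|z\|_2-u^T|x|\leqslant\sigma^2/(2z_1)\leqslant\epsilon\sigma/2$.

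Otherwise, obtain $u$ by rounding the entries of $z/\|z\|_2$ down to multiples of $1/Q$. Then $\|z\|_2-u^T|x|\leqslant(z_1+\sigma)/Q\leqslant\epsilon\sigma/2$.

In both cases, $C_u(x)\leqslant P_k(x)+\epsilon P(x)\leqslant\rho P(x)$.

*Lower bound.* We use the restriction argument familiar from work on sunflowers (Alweiss, Lovett, Wu, & Zhang, 2021). By lemma 2, choose $x_1\geqslant\cdots\geqslant x_\ell>0$ and $M$ with $P(x^{[k-1,M]})>\rho P(x)$. Put $D=M(k+M)$, and form $\ell$ disjoint groups of $n'=\lfloor n/\ell\rfloor\geqslant D$ coordinates.

A *placement* puts $x_j$ at one coordinate of group $j$, for every $j$. Some member $C$ of the bank is at most $\rho P(x)$ on a family $\mathcal A$ of at least $(n')^\ell/H$ placements.

Fixing the positions in a set $J$ of groups selects a subfamily $\mathcal A'$ of $\mathcal A$. Choose $J$ and these positions to maximize $|\mathcal A'|D^{|J|}$. Comparison with $J=\emptyset$ gives
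$$(n')^\ell/H\leqslant(n')^{\ell-|J|}D^{|J|}.$$
If $|J|\geqslant k$, then $H\geqslant(n'/D)^k$, as required.

Suppose instead that $|J|<k$, and let $y$ be the mean of the placements in $\mathcal A'$. Group $j$ has total mass $x_j$, so $\sigma_i(y)\geqslant\sigma_i(x)$ for all $i$. By maximality, every entry in a group $j\notin J$ is at most $x_j/D$. Hence, for $k\leqslant i\leqslant k+M$,
$$\sigma_i(y)\geqslant(1-i/D)\,\sigma_{k-1}(x)\geqslant(1-1/M)\,\sigma_{k-1}(x).$$
Lemma 2 and P1 give $P(y)\geqslant P(x^{[k-1,M]})>\rho P(x)$. However, convexity gives $P(y)\leqslant C(y)\leqslant\rho P(x)$, a contradiction. □

**Remark 2.** Each unit in equation 4.3 is a weighted Lasso problem, so a convergent flow for the convex problem can serve as a unit. For $k=1$, the $n$ coordinate vectors $u$ already give the ratio $\gamma_1$.

**Corollary 3.** *Let $P(x)=\sum_j\phi(|x_j|)$ satisfy P3, where $\phi\geqslant0$ is concave, $\phi(0)=0$, and $a=\lim_{t\downarrow0}\phi(t)/t\in(0,\infty)$. Put $a_\infty=\lim_{t\to\infty}\phi(t)/t$. Then $\gamma_k=a/a_\infty$ for every $k$.*

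*Under Gap-ETH, no smaller ratio is reachable in polynomial time, even without constraints. In particular, SCAD, MCP, and the capped $L_1$-norm, for which $a_\infty=0$, admit no constant ratio. If $a_\infty>0$, the Lasso with penalty $a\|x\|_1$ attains the ratio $a/a_\infty$.*

**Proof.** If $z$ consists of the $k$ largest magnitudes of $x$, then $P_k(x)=P(z)+a\sigma_k(x)$. Thus $P$ is regular, with $K=a$. The inequalities $a_\infty t\leqslant\phi(t)\leqslant at$ give both $\gamma_k\leqslant a/a_\infty$ and the claim about the Lasso. For the reverse inequality, take $x=t\mathbf 1_\ell$, and let $\ell\to\infty$ and then $t\to\infty$. Theorem 2 completes the proof. □

**Remark 3.** For the non-Lipschitz penalties $\|x\|_p^p$ and $\|x\|_p-\beta\|x\|_q$, with $0<p<1\leqslant q$, we have $P_k(x)=\infty$ whenever $\sigma_k(x)>0$. Under Gap-ETH, they admit no constant ratio in polynomial time when linear inequality constraints are allowed. Part 1 of theorem 2 does not cover them.

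## 5 Numerical Illustrations

The values below follow from closed formulas. No simulations are reported.

**5.1 Guaranteed Ratios.** For penalty 1.2, $P_0$ is the $L_1$-norm, so $\gamma_0=1/(1-\beta)$. Equation 4.1 gives the remaining entries, rounded to three decimals.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\gamma_k$ for $\beta=0.5$ | 2 | 1.172 | 1.108 | 1.085 | 1.072 |
| $\gamma_k$ for $\beta=1$ | $\infty$ | 1.707 | 1.297 | 1.212 | 1.172 |

At $\beta=0.5$, the value used in the first experiment of Zhao et al. (2022), $n$ weighted Lasso problems come within 17.2% of the global minimum for every matrix and every observation.

**5.2 A Spurious Equilibrium.** Take $\beta=1$, $\lambda\in(0,1/2]$, and

$$A=\begin{pmatrix}1&0&1/\sqrt2\\0&1&1/\sqrt2\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$

The global minimum is zero, attained at $x^*=(0,0,\sqrt2)^T$.

Let $x=(t,t,0)^T$ with $t=1-\lambda(1-1/\sqrt2)$. A gradient step of length $\tau\in(0,1]$, followed by soft thresholding at $\tau\lambda$, gives $z=(t-\tau\lambda/\sqrt2)(1,1,0)^T$. The proximal map of penalty 1.2 then returns $z+\tau\lambda z/\|z\|_2=x$. Thus $x$ is an equilibrium of the FTSNF with $F(x)>0$. By contrast, the bank unit that leaves the third coordinate unpenalized returns $x^*$.

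The point $x^*$ is also an equilibrium. The contraction inequality in theorem 1 of Zhao et al. (2022) therefore cannot hold at all states here, although $A$ has restricted isometry constant $1/\sqrt2$ of order two. None of our proofs uses that inequality.

## 6 Conclusion

Under Gap-ETH, a single number, the flattening ratio $\gamma$, is the polynomial-time approximation threshold of sparse regularization. This holds for regular penalties without constraints, and for all sparsity penalties when linear inequality constraints are allowed. Lipschitz penalties that are homogeneous of degree one can be minimized to within any fixed factor above one. For $L_{1-\beta2}$, we also obtained the order of the smallest convex bank and, under Gap-ETH, the optimal order of the time exponent. The banks grow quickly, so only small $k$ is practical.

Two questions remain. The first is whether part 1 of theorem 2 holds without regularity. The second is whether Gap-ETH can be replaced by a weaker hypothesis.

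## Appendix

**Definition 3.**

- *(i) **Approximation ratio.** The penalty is fixed. The input consists of $A$, $b$, $\lambda$, and the inequalities defining $\mathcal X$, and $N$ is its total bit length. A deterministic algorithm has ratio $\rho$ if it always returns a rational $x\in\mathcal X$ with $F(x)\leqslant\rho\inf_{\mathcal X}F$.*
- *(ii) **Gap-ETH** (Dinur, 2016; Manurangsi & Raghavendra, 2017). There is $\delta\in(0,1)$ such that no deterministic algorithm running in time $O(2^{\delta\mu})$ distinguishes satisfiable 3-CNF formulas with $\mu$ clauses from those in which every assignment violates at least $\delta\mu$ clauses.*
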